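# MAXIMAL FEATURE-TARGET ALIGNMENT IN WIDE NETWORKS MIXES THE TEACHER'S NEURONS AND LOSES PART OF THE TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized gradient descent with periodic resets increases the feature-target alignment of a hidden layer. We ask what the best-aligned layer looks like when the target is itself a network. For a teacher with $r$ orthogonal neurons, Gaussian inputs, and an even activation of information exponent $k\ge4$, the answer depends on the student width $p$. At $p=r$, the best-aligned layer is the teacher's. For $r\ll p\ll r^k$, almost every neuron is close to an equal-weight mixture of $\Theta((p/r)^{1/(2k-2)})$ teacher directions. We determine this number and the maximal alignment with exact constants. For every non-polynomial activation in this class, the misspecified risk of the best-aligned layer then stays bounded away from zero, and it can be arbitrarily close to the risk of the zero predictor. The same holds for every layer that cannot be improved by reweighting its neurons and moving one of them. We also give initializations arbitrarily close to the teacher from which the reset algorithm removes all of the teacher's neurons.

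## 1 INTRODUCTION

Alignment between a kernel and a target is a common measure of representation quality (Cristianini et al., 2001; Cortes et al., 2012). Anonymous (2027) turns it into a training principle. That paper defines the feature-target alignment $Q$ of a feature map and shows that normalized gradient descent with periodic resets of the linear head increases $Q$ over any finite horizon, for small enough steps. When the feature operator is an unconstrained matrix, the updates also decrease the misspecified risk, which is the error of the best linear head. The long-term value of $Q$ and its general relation to prediction error are left open.

A hidden layer is far more constrained than a matrix, since each feature must be a single neuron. Suppose, however, that the target is computed by a teacher with the same architecture. Then an exact representation is available, and one may ask whether alignment selects it. Is the teacher's hidden layer the best-aligned one? If not, which layer is, and can it still express the target? We answer these questions in a standard teacher-student model.

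### 1.1 Related Work: Alignment and Teacher Recovery

**Alignment as an objective.** Cortes et al. (2012) maximize alignment over nonnegative combinations of given kernels by reducing the problem to a quadratic program. We use their reduction in Appendix A.1. Sinha & Duchi (2016) reweight random features by an alignment criterion. In both cases the candidate features are fixed, whereas we also optimize their directions under a width constraint. Takakura & Suzuki (2024) study the alignment acquired by mean-field two-layer networks on single-index targets. Harmful effects of other notions of alignment appear in Boursier & Flammarion (2024) and Yeom et al. (2026). We know of no earlier description of the maximizers of $Q$ as a function of width.

**Orthogonal teachers.** Our target is the equal-weight case of the model of Ren et al. (2025). Under additional regularity, and in sufficiently high dimension, they prove that online SGD on the squared loss recovers the teacher's neurons with logarithmic overparameterization. Şimşek et al. (2025) prove recovery for the correlation loss. Using Robeva (2016), they also identify equal-weight mixtures of teacher directions as fixed points, which random initialization avoids. We show that alignment selects precisely such mixtures.

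**Polysemantic neurons.** Neurons that respond to several unrelated features have been explained by a shortage of dimensions (Elhage et al., 2022) and by accidents of initialization (Lecomte et al., 2024). Here they occur at the global optimum, and the number of features per neuron grows with the width.

### 1.2 Our contributions

**A sharp width law.** The teacher's neurons maximize $Q$ if and only if $p\le r$ (Theorem 3.1). For $r\ll p\ll r^k$, we find the maximal alignment and the shape of the optimal neurons (Theorem 3.3). For $p\gg r^k$, we find the constant at which alignment saturates (Theorem 3.4).

**Loss of the target at maximal alignment.** For non-polynomial activations, a sufficiently large constant factor of overparameterization already gives every best-aligned layer a misspecified risk bounded away from zero (Theorem 3.5). No choice of head and no amount of data for fitting it can remove this error.

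**Removal of the teacher by periodic resets.** In a symmetric special case, we follow the discrete algorithm for all time. Alignment increases in every block while the teacher's neurons disappear (Theorem 4.1).

## 2 PRELIMINARIES

**Notations.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. We write $w(i)$ for the $i$th coordinate of $w$, and $a\sim b$ when $a/b\to1$.

Let $x\sim N(0,I_d)$ with $d\ge r\ge2$, and consider the target
$$f^*(x)=\frac1{\sqrt r}\sum_{i=1}^r\sigma(x(i)).$$
By rotation invariance, this covers any orthonormal set of teacher directions.

**Assumption 2.1 (Activation).** The function $\sigma=\sum_{l\ge k}c_lh_l$ is even and fixed, with
$$k\ge4,\qquad \gamma:=c_k^2>0,\qquad \sum_lc_l^2=1,\qquad \sum_l l\,c_l^2<\infty.$$

This assumption is in force throughout. It gives $\|f^*\|_{L^2}=1$. The even integer $k$ is the information exponent. For a unit vector $w$, put $\phi_w(x)=\sigma(\langle w,x\rangle)$. The standard Hermite identity (O'Donnell, 2014, Chapter 11) gives
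$$\langle\phi_w,\phi_{w'}\rangle_{L^2}=\kappa(\langle w,w'\rangle),\qquad \kappa(t):=\sum_lc_l^2t^l.$$

A *layer* of width $p$ consists of gains $a\in\mathbb R^p\setminus\{0\}$ and unit directions $w_1,\dots,w_p$. Its feature map is $\Phi=(a_j\phi_{w_j})_{j\le p}$, with covariance $\Sigma=\mathbb E[\Phi\Phi^\top]$.

**Definition 2.2 (Alignment and misspecified risk; Anonymous, 2027).**
$$Q(\Phi):=\frac{\|\mathbb E[\Phi f^*]\|_2^2}{\|\Sigma\|_{\rm HS}},\qquad \mathcal E_{\rm opt}(\Phi):=\min_{\beta\in\mathbb R^p}\|f^*-\langle\Phi,\beta\rangle\|_{L^2}^2.$$

Let $Q_p^*$ be the maximum of $Q$ over layers of width $p$. It is attained, by scale invariance and compactness.

For $1\le s\le r$, let $\mathcal W_s$ be the set of vectors with exactly $s$ nonzero coordinates, all among the first $r$ and all equal to $\pm s^{-1/2}$. Thus $\mathcal W_1$ consists of the teacher directions up to sign.

## 3 THE BEST-ALIGNED LAYER

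### 3.1 Alignment as a Function of Width

We begin with layers that have no spare neurons.

**Theorem 3.1 (The teacher is optimal exactly up to its own width).** *For $p\le r$, we have $Q_p^*=\sqrt p/r$. The maximizers are exactly the layers of $p$ distinct teacher neurons with gains of equal magnitude. In particular, every maximizer at $p=r$ has $\mathcal E_{\rm opt}=0$. For $p>r$, no layer consisting only of teacher neurons is a maximizer.*

**Why mix?** Draw $p$ directions from $\mathcal W_s$, with $1\ll s\ll\sqrt r$ and gains $p^{-1/2}$. The numerator of $Q$ is about $\gamma^2s^{2-k}/r$, so mixing makes each neuron less correlated with the target. Most of a mixed neuron, however, consists of interactions between coordinates. These are nearly orthogonal across neurons and contribute little to the Hilbert–Schmidt norm:
$$\|\Sigma\|_{\rm HS}^2\approx \gamma^2s^{2-2k}/r+1/p.$$
Hence $Q$ grows like $\gamma s/\sqrt r$ until the two terms balance. We will prove that this construction is asymptotically optimal, and that a weak form of local optimality already forces its structure.

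**Definition 3.2 (Swap stability).** A layer is *swap-stable* if $Q$ cannot be increased by changing the gains arbitrarily and replacing at most one direction.

Every global maximizer is swap-stable. We consider sequences of problems satisfying
$$p/r\to\infty,\qquad p/r^k\to0,\tag{1}$$
with $d\ge r$ arbitrary.

**Theorem 3.3 (Width law).** *Assume (1), and set*
$$s:=\left\lfloor\left(\frac{\gamma^2p}{(k-2)r}\right)^{1/(2k-2)}\right\rfloor.\tag{2}$$
*Every sequence of swap-stable layers satisfies*
$$Q(\Phi)\sim Q_p^*\sim\gamma\sqrt{\frac{k-2}{k-1}}\;\frac{s}{\sqrt r}.\tag{3}$$
*Moreover,*
$$\frac1p\sum_{j=1}^p\operatorname{dist}(w_j,\mathcal W_s)^2\to0,\qquad \max_{j\le p,\ i\le r}|w_j(i)|\to0.\tag{4}$$

The teacher's layer has alignment $1/\sqrt r$, so it is suboptimal by an unbounded factor. The second limit in (4) holds without exceptions: every neuron is asymptotically orthogonal to every teacher direction.

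The growth in (3) ends near $s\asymp\sqrt r$, where two random supports begin to intersect. Let $\mathcal P_n$ be the set of partitions of $\{1,\dots,2n\}$ into blocks of even size, let $b(\pi)$ count the blocks of $\pi$, and put
$$Z_n(\lambda):=\sum_{\pi\in\mathcal P_n}\lambda^{b(\pi)}.$$

**Theorem 3.4 (Saturation).** *If $r\to\infty$ and $p/r^k\to\infty$, then*
$$Q_p^*\to\gamma q_k,\qquad q_k:=\max_{\lambda>0}\frac{\lambda}{\sqrt{Z_k(\lambda)}}.$$

For example, $Z_4(\lambda)=\lambda+63\lambda^2+210\lambda^3+105\lambda^4$, which gives $q_4\approx0.104$.

### 3.2 Misspecified Risk

Theorem 3.3 does not by itself prevent the mixed neurons from spanning the target. There are many of them, and an unconstrained head can exploit cancellations. Our main result rules this out.

**Theorem 3.5 (The best-aligned layer loses part of the target).** *Suppose $\sigma$ is not a polynomial. For every $\varepsilon>0$ there is a constant $C=C(\sigma,\varepsilon)$ such that, whenever $Cr\le p\le r^k/C$, every swap-stable layer of width $p$ satisfies*
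$$\mathcal E_{\rm opt}(\Phi)\ \ge\ \sum_{l>2k}c_l^2-\varepsilon.$$
*In particular, this holds for every global maximizer of $Q$.*

**Remark 3.6 (Size of the loss).** The sum is positive for every non-polynomial $\sigma$. Assumption 2.1 allows it to be arbitrarily close to $1$, the risk of the zero predictor. For $\sigma(z)\propto|z|-(1+z^2)/\sqrt{2\pi}$, we have $k=4$ and the sum is about $0.156$. In all these cases, the best-aligned layer of the smaller width $r$ has zero risk.

**Remark 3.7 (Main difficulty in the proof).** No argument based only on the asymptotic value of $Q$ can prove Theorem 3.5. Appending the teacher's neurons with tiny gains to an optimal layer of width $p-r$ gives a nearly optimal layer with zero risk. We therefore control every neuron individually. Comparison with a suitably perturbed random neuron shows that none is unusually correlated with the target. A merging argument then separates all pairs of directions. Together these bound the smallest eigenvalue of the Gram matrix from below, which excludes large cancelling heads.

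## 4 SPECIAL CASE: PERIODIC RESETS STARTED NEAR THE TEACHER

Section 3 concerns the objective. We now show that the algorithm of Anonymous (2027) can itself abandon an exact representation.

Let $\theta=(a,w_1,\dots,w_p)$, where $w_j$ enters through $w_j/\|w_j\|_2$. Put
$$\bar\Phi_\theta=\Phi_\theta/\|\Sigma_\theta\|_{\rm HS}^{1/2},\qquad \bar L(\theta,\beta)=\|f^*-\langle\bar\Phi_\theta,\beta\rangle\|_{L^2}^2.$$
A resetting block sets $\beta=0$ and then repeats the following two updates $T$ times:
$$\beta\leftarrow\beta-\eta_1\nabla_\beta\bar L(\theta,\beta),\qquad \theta\leftarrow\theta-\eta_2\nabla_\theta\bar L(\theta,\beta).$$

Fix an integer $s>\gamma^{-4}$. Initialize one neuron at each point of $\mathcal W_1\cup\mathcal W_s$, with gain $1$ on $\mathcal W_1$ and gain $\varepsilon>0$ on $\mathcal W_s$. As $\varepsilon\to0$, this tends to the teacher's layer with each neuron listed twice.

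**Theorem 4.1 (Resets remove the teacher).** *For all sufficiently large $r$ and every $T\ge1$, there is $\eta_*>0$, independent of $\varepsilon$, such that the following holds for all fixed $\eta_1,\eta_2\in(0,\eta_*]$. The alignment increases strictly over every block. The normalized feature maps at block ends converge to a map $\bar\Phi_\infty$ in which all teacher neurons have gain zero, and*
$$\mathcal E_{\rm opt}(\bar\Phi_\infty)\ge1-\frac{\kappa(s^{-1/2})^2}{\kappa(s^{-1})}.\tag{5}$$
*The right-hand side is positive if $\gamma<1$, and tends to $1-\gamma$ as $s\to\infty$.*

At finite times the teacher's gains are still nonzero, but using them requires ever larger heads. By continuity, (5) bounds the limiting risk of any bounded sequence of heads. This includes heads fitted by a fixed number of gradient steps.

## 5 CONCLUSION

In the orthogonal teacher model, maximizing feature-target alignment recovers the teacher when the widths match. A much wider layer spends its additional neurons on mixtures of teacher directions. For non-polynomial activations and $r\ll p\ll r^k$, these mixtures cannot express the target. Thus the agreement between alignment and misspecified risk in the full-matrix model does not extend to hidden layers.

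We have not shown that the reset algorithm reaches a swap-stable layer from random initialization. The exact limit of the risk in Theorem 3.5 also remains open, as does the case of information exponent at most two, which includes ReLU.

## A PROOFS

In asymptotic arguments, $c$ and $C$ denote positive constants that stay fixed along the sequence of problems.

### A.1 Basic Identities

For $|t|\le1$, Assumption 2.1 gives
$$\gamma t^k\le\kappa(t)\le\gamma t^k+(1-\gamma)t^{k+2}\le t^k,\qquad |\kappa'(t)|\le C|t|^{k-1}.\tag{6}$$
Associate with a layer the masses $m_j=a_j^2$ and the measure $\nu=\sum_jm_j\delta_{w_j}$, of total mass $|\nu|$. Define
$$F(w)=\sum_{i\le r}\kappa(w(i)),\qquad M_l(w)=\sum_{i\le r}|w(i)|^l,\qquad K_\nu=\int\phi_w\otimes\phi_w\,d\nu(w).$$
Norms and inner products of operators are Hilbert–Schmidt. Then
$$\langle K_\nu,K_{\nu'}\rangle=\iint\kappa(\langle w,w'\rangle)^2\,d\nu\,d\nu',\qquad rQ(\nu)=\frac{\int F^2d\nu}{\|K_\nu\|}.\tag{7}$$
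Let $\Pi_V$ project onto $V=\operatorname{span}\{h_k(x(i)):i\le r\}$. Since $\langle\phi_w,h_l(x(i))\rangle=c_lw(i)^l$, we have
$$\tau(\nu):=\operatorname{tr}(\Pi_VK_\nu)=\gamma\int M_{2k}\,d\nu.$$

**Lemma A.1 (Bounds for arbitrary layers).** *Every layer of width $p$ satisfies*
$$\frac{\tau(\nu)}{\sqrt r}\le\|K_\nu\|,\qquad \left(\frac{\tau(\nu)^2}{r}+\frac{|\nu|^2}{p}\right)^{1/2}\le\left(1+\sqrt{r/p}\right)\|K_\nu\|.\tag{8}$$
*On the unit sphere,*
$$\gamma M_k\le F\le M_k,\qquad F\le\gamma M_k+M_{2k}^{1/2},\qquad M_k^2\le M_{2k}^{(k-2)/(k-1)}.\tag{9}$$

*Proof.* The compressions of $K_\nu$ to $V$ and $V^\perp$ have ranks at most $r$ and $p$, and traces $\tau$ and $|\nu|-\tau$. Hence $\|K_\nu\|^2\ge\tau^2/r+(|\nu|-\tau)^2/p$. The triangle inequality in $\mathbb R^2$ gives (8).

For (9), use (6), $M_2\le1$, and the Hölder inequalities
$$M_{k+2}\le M_{k+1}\le(M_2M_{2k})^{1/2},\qquad M_k^{2k-2}\le M_2^kM_{2k}^{k-2}.\qquad\square$$

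Let $\omega_s$ be the uniform probability measure on $\mathcal W_s$. Write
$$K_s=K_{\omega_s},\qquad t_s=\tau(\omega_s)=\gamma s^{1-k},\qquad F_s=s\kappa(s^{-1/2}).$$
Then $F=F_s$ on $\mathcal W_s$, and $F_s\ge\gamma s^{1-k/2}$, with asymptotic equality as $s\to\infty$.

**Lemma A.2 (Random mixtures).** *With $\lambda=s^2/r$,*
$$\|K_s\|^2\le\min\left\{s^{-2k}Z_k(\lambda),\ \ \gamma^2s^{-2k}Z_k(\lambda)+s^{-2k-2}Z_{k+1}(\lambda)\right\}.\tag{10}$$
*If $s\to\infty$ and $\lambda\to0$, then $\|K_s-(t_s/r)\Pi_V\|=o(t_s/\sqrt r)$.*

*Proof.* Let $w,w'$ be independent with law $\omega_s$, and expand $(s\langle w,w'\rangle)^{2n}$. Group index tuples by their pattern of equalities. Because the signs are symmetric, only patterns in $\mathcal P_n$ contribute to the expectation. In terms of falling factorials, a pattern with $b\le s$ blocks contributes
$$(r)_b\big((s)_b/(r)_b\big)^2\le\lambda^b,$$
and one with $b>s$ contributes zero. Thus $\mathbb E\langle w,w'\rangle^{2n}\le s^{-2n}Z_n(\lambda)$. By (6), $\kappa(t)^2\le\min\{t^{2k},\gamma^2t^{2k}+t^{2k+2}\}$, which proves (10).

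Since $Z_n(\lambda)=\lambda+O(\lambda^2)$, in the stated limit $\|K_s\|^2\le(1+o(1))t_s^2/r$. Finally, $\|K_s-(t_s/r)\Pi_V\|^2=\|K_s\|^2-t_s^2/r$. $\square$

Following Cortes et al. (2012), we replace the ratio $Q$ by a quadratic functional:
$$J(\nu):=2\int F^2d\nu-\|K_\nu\|^2\le(rQ(\nu))^2.$$
Equality holds exactly when $\|K_\nu\|=rQ(\nu)$. We then call $\nu$ *calibrated*. Any layer with $Q>0$ can be calibrated by rescaling. This includes swap-stable layers, since one swap achieves $Q=1/r$. Put
$$U(w)=\sum_jm_j\kappa(\langle w,w_j\rangle)^2,\qquad g=F^2-U,\qquad g^*=\max_{\|w\|_2=1}g(w).$$
For a signed measure $\xi$,
$$J(\nu+\xi)-J(\nu)=2\int g\,d\xi-\|K_\xi\|^2.\tag{11}$$
The next lemma is an exchange argument of the kind used in optimal design (Fedorov, 1972).

**Lemma A.3 (Consequences of swap stability).** *Let $\nu$ be calibrated and swap-stable. Then $m_jg(w_j)=0$ and $g^*\le m_j$ for every $j$. If $g^*>0$, then for all $i\ne j$,*
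$$(g^*)^2\le8m_j^2\left(1-\kappa(\langle w_i,w_j\rangle)^2\right).\tag{12}$$

*Proof.* Expression (11) is nonpositive for every change allowed in Definition 3.2. Varying $m_j$ gives $m_jg(w_j)=0$.

Let $w$ attain $g^*$, and take $\xi=m\delta_w-m_j\delta_{w_j}$ with $m>0$. This gives $2mg^*\le m^2+m_j^2$. If $g^*>0$, choose $m=g^*$ to obtain $g^*\le m_j$.

When $g^*>0$, all masses are therefore positive and $g(w_i)=g(w_j)=0$. Move the mass of neuron $j$ to neuron $i$ and reuse neuron $j$ at $w$. That is, take $\xi=\xi_1+m\delta_w$ with $\xi_1=m_j(\delta_{w_i}-\delta_{w_j})$. Then $2mg^*\le(\|K_{\xi_1}\|+m)^2$ for all $m>0$, so $g^*\le2\|K_{\xi_1}\|$. This is (12). $\square$

### A.2 Proof of Theorem 3.1

*Proof.* We have $F\le M_k\le1$, and $F=1$ exactly on $\mathcal W_1$. Also,
$$\|K_\nu\|^2\ge\sum_jm_j^2\ge|\nu|^2/p,$$
with equality throughout exactly when the masses are equal and the directions are orthogonal. By (7), this proves the claims for $p\le r$.

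A layer made of teacher neurons has $Q\le Q_r^*$, since repeated neurons can be merged. The teacher's layer with unit masses is calibrated. At $w=(e_1+e_2)/\sqrt2$, it has $g(w)=2\kappa(2^{-1/2})^2>0$. By (11), adding mass $g(w)$ at $w$ increases $J$. Hence $Q_{r+1}^*>Q_r^*$. $\square$

### A.3 Proof of Theorem 3.3

In this subsection and the next, (1) holds, $s$ is given by (2), and $\nu$ is calibrated and swap-stable. Put $\bar m=|\nu|/p$. Then
$$s\to\infty,\qquad s^2/r\to0,\qquad t_s^2/r\sim(k-2)/p.$$
Lemma A.2 therefore gives
$$\langle K_s,K_\nu\rangle=\frac{t_s}{r}\tau(\nu)+o(p^{-1/2})\|K_\nu\|.\tag{13}$$

To measure the distance from $\mathcal W_s$, define
$$A=s^{k/2-1}M_k,\qquad B=s^{k-1}M_{2k},\qquad \Delta=(k-2)B-(2k-2)A+k.$$
With $y_i=\sqrt s\,|w(i)|$ and $\psi(y)=(k-2)y^{2k}-(2k-2)y^k+ky^2$, we have
$$\Delta(w)=\frac1s\sum_{i\le r}\psi(y_i)+k(1-M_2(w)).\tag{14}$$
By weighted AM–GM, $\psi\ge0$ on $[0,\infty)$, with zeros only at $0$ and $1$. Its second derivative is positive at both. Hence $\Delta\ge0$ and
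$$\psi(y)\ge c\min\{y^2,(y-1)^2\}\quad(y\ge0),\qquad \psi(y)\ge cy^{2k}\quad(y\ge2).\tag{15}$$

**Lemma A.4 (Value, masses, and average shape).** *We have*

*(a) $rQ(\nu)\sim F_s^2\sqrt{p/(k-1)}$;*

*(b) $F_s^2\sim(k-1)\bar m$ and $\langle K_s,K_\nu\rangle\sim(k-2)\bar m$;*

*(c) $\int g\,d\omega_s\sim g^*\sim\min_jm_j\sim\bar m$;*

*(d) $p^{-1}\sum_j\Delta(w_j)\to0$.*

*Proof.* **Lower bound.** Lemma A.3 gives
$$F_s^2-\langle K_s,K_\nu\rangle=\int g\,d\omega_s\le g^*\le\min_jm_j\le\bar m.\tag{16}$$
Combine this with (13), Cauchy–Schwarz, and (8):
$$
\begin{aligned}
F_s^2&\le\frac{t_s\tau(\nu)}r+\frac{|\nu|}p+o(p^{-1/2})\|K_\nu\|\\
&\le(1+o(1))\left(\frac{t_s^2}r+\frac1p\right)^{1/2}\|K_\nu\|
=(1+o(1))\sqrt{\frac{k-1}p}\;rQ(\nu).
\end{aligned}
$$
This is the lower bound in (a). In particular, $\sqrt r\,Q(\nu)\to\infty$.

**Upper bound.** Let $\bar\nu=\nu/|\nu|$, and define $u\ge1$ by $\int M_{2k}\,d\bar\nu=u^{1-k}$. By (9) and Jensen's inequality,
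$$\|F\|_{L^2(\bar\nu)}\le\gamma\|M_k\|_{L^2(\bar\nu)}+u^{(1-k)/2}\le u^{1-k/2}(\gamma+u^{-1/2}).\tag{17}$$
The first inequality in (8) now gives $\sqrt r\,Q\le Cu$, so $u\to\infty$. With $\zeta=u/s$, equations (17) and (8) yield
$$\int F^2d\bar\nu\le(1+o(1))F_s^2\zeta^{2-k},\qquad \|K_{\bar\nu}\|^2\ge(1-o(1))\frac{(k-2)\zeta^{2-2k}+1}{p}.\tag{18}$$
Consequently,
$$rQ(\nu)\le(1+o(1))F_s^2\sqrt p\;\frac{\zeta}{\sqrt{k-2+\zeta^{2k-2}}}.$$
The last fraction tends to zero at $0$ and at $\infty$. Its maximum is $(k-1)^{-1/2}$, attained only at $\zeta=1$. Together with the lower bound, this proves (a) and shows that $\zeta\to1$. It also shows that both estimates in (18) are asymptotic equalities.

**Masses.** Calibration gives
$$|\nu|=\frac{\int F^2d\bar\nu}{\|K_{\bar\nu}\|^2}\sim\frac{pF_s^2}{k-1}.$$
Moreover, $\tau(\nu)\sim|\nu|t_s$ and $\|K_\nu\|=O(|\nu|p^{-1/2})$. Substitution in (13) proves (b). Then (16) proves (c).

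**Shape.** We have $\int B\,d\bar\nu\to1$. Since (17) is asymptotically tight, $\int A^2d\bar\nu\to1$. By (9), $A^q\le B$ for $q=(2k-2)/(k-2)>2$. Hölder interpolation of $\int A^2$ between $\int A$ and $\int A^q$ gives $\liminf\int A\,d\bar\nu\ge1$. Therefore $\int\Delta\,d\bar\nu\to0$. By (c), every neuron has weight at least $(1-o(1))/p$ in $\bar\nu$, which proves (d). $\square$

We next pass from an average statement to a bound on every neuron.

**Lemma A.5 (No exceptional neurons).** *We have $\max_jF(w_j)=O(F_s)$.*

*Proof.* Otherwise, along a subsequence, some direction $v=w_j$ satisfies $F(v)/F_s\to\infty$. All masses are positive by Lemma A.4(c), so $U(v)=F(v)^2$. Define $\epsilon\to0$ by
$$\epsilon^kF(v)=\gamma F_s.$$
Let $w$ have law $\omega_s$ and put $z=w+\epsilon v$. We show that $z/\|z\|_2$ violates $g^*\le\bar m$.

Extend $\kappa$ by $\kappa(t)=t^k$ for $|t|>1$. This defines $F$ and $U$ on $\mathbb R^d$. The bounds $\gamma t^k\le\kappa(t)\le t^k$ still hold, and $|\kappa'(t)|\le C|t|^{k-1}$ almost everywhere. Since $\|z\|_2=1+O(\epsilon)$, normalizing $z$ multiplies each of $F(z)$ and $U(z)$ by a factor $1+O(\epsilon)$.

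**The gain in $F$.** For even $l$, the symmetry of $w(i)$ gives
$$\mathbb E(w(i)+\epsilon v(i))^l\ge\mathbb Ew(i)^l+(\epsilon v(i))^l.$$
All coordinates of $z$ eventually lie in $[-1,1]$. Multiplying by $c_l^2$, summing, and using (6), we get
$$\mathbb EF(z)\ge F_s+F(\epsilon v)\ge F_s+\gamma\epsilon^kF(v)=(1+\gamma^2)F_s.\tag{19}$$

**The cost in $U$.** Since $\kappa(\epsilon t)\le\epsilon^k\kappa(t)$ for $|t|\le1$,
$$U(\epsilon v)\le\epsilon^{2k}U(v)=\gamma^2F_s^2.$$
For real $X,Y$, integrate the derivative bound starting from whichever has the larger modulus. This gives
$$\kappa(X+Y)^2\le\kappa(X)^2+\kappa(Y)^2+C\left(|X|^{2k-1}|Y|+|X||Y|^{2k-1}\right).\tag{20}$$
Take $X=\langle w,w'\rangle$ and $Y=\epsilon\langle v,w'\rangle$, and put
$$I(n)=\iint|X|^n|Y|^{2k-n}\,d\omega_s(w)\,d\nu(w').$$
By (6) and Lemma A.4(b),
$$I(0)\le\gamma^{-2}U(\epsilon v)=O(\bar m),\qquad I(2k)\le\gamma^{-2}\langle K_s,K_\nu\rangle=O(\bar m).$$
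For each unit $w'$, we have $\mathbb E_wX^2=M_2(w')/r\le1/r$. Hölder's inequality and $p=o(r^k)$ give
$$I(2)\le\frac1r(p\bar m)^{1/k}I(0)^{1-1/k}=o(\bar m).$$
The function $I$ is log-convex, so $I(1)$ and $I(2k-1)$ are also $o(\bar m)$. Integrating (20) yields
$$\mathbb EU(z)\le\langle K_s,K_\nu\rangle+\gamma^2F_s^2+o(\bar m).\tag{21}$$

**Combining the estimates.** By (19), Jensen's inequality, (21), and Lemma A.4,
$$g^*\ge\mathbb E\,g(z/\|z\|_2)\ge\int g\,d\omega_s+\gamma^2F_s^2-o(\bar m)=\big(1+\gamma^2(k-1)+o(1)\big)\bar m.$$
This contradicts (16). $\square$

*Proof of Theorem 3.3.* Lemma A.4(a) also applies to global maximizers. Substituting $F_s\sim\gamma s^{1-k/2}$ and (2) gives (3).

For a unit vector $w$, round each of the first $r$ coordinates to the nearest element of $\{0,\pm s^{-1/2}\}$, and set the others to zero. By (14) and (15), the resulting $\tilde w$ satisfies $\|w-\tilde w\|_2^2\le\min\{1,C\Delta(w)\}$. If it has $s'$ nonzero coordinates, then
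$$|s'/s-1|=\big|\|\tilde w\|_2^2-1\big|\le3\|w-\tilde w\|_2.$$
Adding or deleting $|s'-s|$ coordinates shows that $\operatorname{dist}(w,\mathcal W_s)^2\le C\Delta(w)^{1/2}$. The first limit in (4) follows from Lemma A.4(d).

Lemma A.5 and (9) give
$$\max_jM_k(w_j)\le Cs^{1-k/2},\tag{22}$$
which implies the second limit. $\square$

### A.4 Proof of Theorem 3.5

**Lemma A.6 (Conditioning of the Gram matrix).** *Suppose $\sigma$ is not a polynomial. Then $\Gamma=(\langle\phi_{w_i},\phi_{w_j}\rangle)_{i,j\le p}$ eventually satisfies $\Gamma\succeq cI$.*

*Proof.* Write $\rho_{ij}=\langle w_i,w_j\rangle$. By Lemmas A.3–A.5, for every $j$,
$$\sum_im_i\kappa(\rho_{ij})^2=F(w_j)^2\le C\bar m.$$
The term $i=j$ gives $m_j\le C\bar m$. Since eventually $m_i\ge\bar m/2$ for all $i$, the same inequality and (6) give $\sum_i\rho_{ij}^{2k}\le C$.

Now (12) and $g^*\sim\bar m$ imply $\kappa(\rho_{ij})\le1-c$ for $i\ne j$. As $\kappa$ is continuous and $\kappa(\pm1)=1$, there is a constant $\rho_0<1$ with $|\rho_{ij}|\le\rho_0$. Because $\sigma$ is not a polynomial, we can fix a degree $l_0>2k$ such that $c_{l_0}\ne0$ and
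$$\sum_{i\ne j}|\rho_{ij}|^{l_0}\le C\rho_0^{l_0-2k}\le\tfrac12\qquad\text{for all }j.$$
Gershgorin's theorem gives $(\rho_{ij}^{l_0})\succeq I/2$. Every matrix $(\rho_{ij}^l)$ is a Gram matrix, so
$$\Gamma=\sum_lc_l^2(\rho_{ij}^l)\succeq\tfrac12c_{l_0}^2I.\qquad\square$$

*Proof of Theorem 3.5.* If no constant $C$ worked, there would be a sequence of counterexamples satisfying (1). It therefore suffices to show that $\liminf\mathcal E_{\rm opt}\ge\sum_{l>2k}c_l^2$ along every such sequence. Let
$$f_{\rm hi}(x)=r^{-1/2}\sum_{i\le r}\sum_{l>2k}c_lh_l(x(i)).$$
Since $\sigma$ is even, $0\le\langle\phi_w,f_{\rm hi}\rangle\le r^{-1/2}M_{2k+2}(w)$.

Fix a direction $w=w_j$ and let $S=\{i\le r:|w(i)|>2/\sqrt s\}$. The coordinates outside $S$ contribute at most $(2/\sqrt s)^{2k}$ to $M_{2k+2}(w)$. For those in $S$, Cauchy–Schwarz gives
$$\Big(\sum_{i\in S}w(i)^{2k+2}\Big)^2\le M_{2k+4}(w)\sum_{i\in S}w(i)^{2k}.$$
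By (22) and $k\ge4$,
$$M_{2k+4}(w)\le M_k(w)^{2+4/k}\le Cs^{4/k-k}\le Cs^{1-k}.$$
By (14) and (15), $\sum_{i\in S}w(i)^{2k}\le Cs^{1-k}\Delta(w)$. Hence
$$M_{2k+2}(w_j)^2\le Cs^{2-2k}\big(s^{-2}+\Delta(w_j)\big).$$
Since $ps^{2-2k}/r=O(1)$, Lemma A.4(d) yields
$$\sum_j\langle\phi_{w_j},f_{\rm hi}\rangle^2\le C\Big(s^{-2}+\frac1p\sum_j\Delta(w_j)\Big)\to0.$$

Let $\Pi$ project onto the span of the features. By Lemma A.6,
$$\|\Pi f_{\rm hi}\|^2\le\lambda_{\min}(\Gamma)^{-1}\sum_j\langle\phi_{w_j},f_{\rm hi}\rangle^2\to0.$$
Thus $\|\Pi f^*\|\le\|f^*-f_{\rm hi}\|+o(1)$, and
$$\mathcal E_{\rm opt}=1-\|\Pi f^*\|^2\ge\sum_{l>2k}c_l^2-o(1).\qquad\square$$

### A.5 Proof of Theorem 3.4

*Proof.* **Lower bound.** Fix $\lambda>0$ and let $s=\lfloor\sqrt{\lambda r}\rfloor$. Draw $p$ independent directions from $\omega_s$, with masses $1/p$. Then $\mathbb E\|K_\nu\|^2\le\|K_s\|^2+1/p$, so some realization satisfies this bound. Since $s^{2k}/p\to0$, equations (7) and (10) give
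$$\liminf Q_p^*\ge\gamma\lambda/\sqrt{Z_k(\lambda)}.$$

**Upper bound.** Let $\nu$ be any layer with $Q>0$, and put $W=\int w^{\otimes2k}d\nu$. By (6), $\|K_\nu\|\ge\gamma\|W\|$. For $\pi\in\mathcal P_k$, let
$$E_\pi=r^{-b(\pi)/2}\sum e_{i_1}\otimes\dots\otimes e_{i_{2k}},$$
where the sum runs over tuples in $\{1,\dots,r\}^{2k}$ that are constant on each block of $\pi$. These are unit tensors. For $\pi\ne\pi'$,
$$\langle E_\pi,E_{\pi'}\rangle=r^{\,b(\pi\vee\pi')-(b(\pi)+b(\pi'))/2}\le r^{-1/2}.$$
Their number depends only on $k$, so $\|W\|^2\ge(1-o(1))\sum_\pi\langle W,E_\pi\rangle^2$.

Put $N_l=r^{-1/2}M_l$ and
$$X=\int N_k^2\,d\nu,\qquad Y=\int N_{2k}\,d\nu,\qquad \lambda=(X/Y)^2.$$
Then $\langle W,E_\pi\rangle=\int\prod_{D\in\pi}N_{|D|}\,d\nu$. If $\pi$ has $b\ge2$ blocks, log-convexity of $l\mapsto N_l$ gives
$$N_k^{2b-2}\le N_{2k}^{b-2}\prod_{D\in\pi}N_{|D|},$$
because the $2b-2$ indices on the right have mean $k$. Take $(b-1)$th roots and apply Hölder's inequality to obtain
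$$\langle W,E_\pi\rangle\ge X^{b-1}Y^{2-b}=X\lambda^{(b-2)/2}.$$
For $b=1$, this holds with equality. Therefore
$$\|K_\nu\|\ge(1-o(1))\gamma X\sqrt{Z_k(\lambda)}/\lambda\ge(1-o(1))\gamma X/q_k.$$
Finally, (7), (9), and the first inequality in (8) give
$$\sqrt Q\le\gamma\sqrt{X/\|K_\nu\|}+(\gamma\sqrt r)^{-1/2}\le\sqrt{\gamma q_k}+o(1).\qquad\square$$

### A.6 Proof of Theorem 4.1

*Proof.* **Symmetry.** Let $G$ consist of signed permutations of the first $r$ coordinates combined with sign changes of the others. It preserves the input law and the target, and acts transitively on each of $\mathcal W_1$ and $\mathcal W_s$.

Suppose the gains and head entries are constant on each of these two sets. Then so are their gradients, and $\nabla_{w_j}\bar L$ is fixed by the stabilizer of $w_j$ in $G$. That stabilizer fixes only multiples of $w_j$. The gradient is also orthogonal to $w_j$, so it vanishes. By induction, the directions never move and the gains stay constant on each set. Up to scale, the layer is always
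$$\nu_\alpha=(1-\alpha)\omega_1+\alpha\omega_s.$$

**Alignment along the segment.** Put $\ell(\alpha)=1-\alpha+\alpha F_s^2$. The derivative of $Q(\nu_\alpha)$ has the sign of
$$D(\alpha)=\ell'(\alpha)\|K_{\nu_\alpha}\|^2-\ell(\alpha)\langle K_{\nu_\alpha},K_s-K_1\rangle.$$
The quadratic terms cancel, so $D$ is affine. Using $\|K_1\|^2=1/r$ and $\langle K_1,K_s\rangle=F_s^2/(rs)$, we find
$$D(0)=\frac{F_s^2}{r}\Big(1-\frac1s\Big)>0,\qquad D(1)=\frac{F_s^4}{rs}-\|K_s\|^2\ge\frac{s^{2-2k}}r\big(\gamma^4s-1-o(1)\big).$$
The last step uses the first bound in (10), as $r\to\infty$ with $s$ fixed. Fix $r$ large enough that $D(1)>0$. Then $\frac{d}{d\alpha}Q(\nu_\alpha)\ge c>0$ on $[0,1]$. From here on, constants may depend on $r,s,T$.

**One resetting block.** With the directions fixed, let $\Psi(a;\eta_1,\eta_2)$ be the gain vector after one block. Since $\bar L$ is invariant under positive rescaling of $a$, its gradient is orthogonal to $a$, and $\|a\|_2$ never decreases. Thus $\Psi$ is smooth for $a\ne0$, and
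$$\Psi(a;\eta_1,\eta_2)=\|a\|_2\,\Psi\big(a/\|a\|_2;\ \eta_1,\ \eta_2/\|a\|_2^2\big).\tag{23}$$
The difference $\Psi_j-a_j$ vanishes when $\eta_1=0$ or $\eta_2=0$. It also vanishes when $a_j=0$, because $\bar L$ depends on $(a_j,\beta_j)$ only through $a_j\beta_j$ and $a_j^2$. By Hadamard's lemma,
$$\Psi_j=a_j\big(1+\eta_1\eta_2\chi_j(a;\eta_1,\eta_2)\big)$$
with $\chi_j$ smooth.

At $\eta_2=0$, the head after $t$ updates is $\beta_t=2t\eta_1\mathbb E[\bar\Phi f^*]+O(\eta_1^2)$. Hence $-\nabla_a\bar L(\theta,\beta_t)=2t\eta_1\nabla_aQ+O(\eta_1^2)$, as in Anonymous (2027, Appendix A.3). Summing over $t=1,\dots,T$ gives
$$\chi_j(a;0,0)=2T(T+1)\,\partial Q/\partial m_j.$$
For a symmetric unit gain vector, the value of this expression on $\mathcal W_s$ minus its value on $\mathcal W_1$ equals $2T(T+1)\frac d{d\alpha}Q(\nu_\alpha)$. By compactness, there is $\eta_*>0$ such that, for step sizes at most $\eta_*$, the corresponding difference of the $\chi_j$ stays bounded below by a positive constant, and all factors $1+\eta_1\eta_2\chi_j$ lie in $[1/2,2]$.

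**Infinitely many blocks.** We always have $\|a\|_2\ge1$. By (23), each block increases the logarithm of the ratio of mixed gain to teacher gain by at least $c\eta_1\eta_2/\|a\|_2^2$. It increases $\|a\|_2^2$ by at most $C$. The increments therefore have a divergent sum. Hence $\alpha$ increases strictly to $1$, the alignment increases in every block, and the normalized feature maps converge to a layer supported on $\mathcal W_s$.

**Risk of the limit.** Project onto the closed span of $\{h_l(x(i)):l\ge1,\ i\le r\}$, which contains $f^*$. For $w\in\mathcal W_s$, the projection of $\phi_w$ is
$$\sum_{i:\,w(i)\ne0}\sigma_s(x(i)),\qquad \sigma_s:=\sum_lc_ls^{-l/2}h_l.$$
So every predictor projects to a function $\sum_ib_i\sigma_s(x(i))$, and its risk is at least
$$\sum_{i\le r}\min_b\|r^{-1/2}\sigma-b\sigma_s\|^2=1-\frac{\langle\sigma,\sigma_s\rangle^2}{\|\sigma_s\|^2}=1-\frac{\kappa(s^{-1/2})^2}{\kappa(s^{-1})}.$$
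This is positive when $\gamma<1$, since $\sigma_s$ is then not proportional to $\sigma$. It tends to $1-\gamma$ as $s\to\infty$, because $\kappa(t)\sim\gamma t^k$ at zero. $\square$
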